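# Global maximization of an edge-convex quadratic with few positive eigenvalues over a polytope

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the maximization of a rational quadratic function that is convex along the edges of a rational polytope. If the Hessian has at most $r$ positive eigenvalues and the polytope has $\Delta$ edge directions, then a global maximizer can be computed in time $(N\Delta)^{O(r^6)}$, where $N$ is the input size. The rank of the Hessian is unrestricted, and the polytope may be given by a separation oracle. The algorithm does not need the edge directions, and we show that they cannot be listed in output-polynomial time unless P = NP. The same algorithm approximates each near-optimal set by a union of convex sets, whose number is polynomial in $N$, $\Delta$, and the number of digits of accuracy when $r$ is fixed. We also show that first-order conditions become sufficient for global optimality once $O(r^5)$ suitable edge derivatives are known approximately. The theory is applied to weighted edge separators and to optimization over matroid bases.

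## 1 Introduction

Our subject is the quadratic program

$$\max\ f(x)=c^{\mathsf T}x+x^{\mathsf T}Qx\quad\text{subject to } x\in\mathcal P, \tag{1.1}$$

where $Q$ is symmetric and $\mathcal P\subset\mathbb R^n$ is a polytope with more than one point. Let $f^*$ be the optimal value. Let $r$, with $1\le r\le n$, be an upper bound on the number of positive eigenvalues of $Q$.

An *edge direction* is a nonzero vector parallel to an edge of $\mathcal P$, and $\Delta$ denotes the number of pairwise nonparallel edge directions. An *edge description* is a finite set of nonzero vectors that contains a vector parallel to each edge. The function $f$ is *edge-convex* if $d^{\mathsf T}Qd\ge0$ for every edge direction $d$. In this case the maximum is attained at a vertex [20].

For a general quadratic, even local optimality is NP-hard to check [14]. Hager and Hungerford [7] showed that for an edge-convex quadratic it can be checked on pairs of vectors from an edge description. Their test takes polynomial time for a box with a fixed number of additional constraints. It leaves open when a *global* maximizer can be found efficiently. Some further hypothesis is needed, since the maximum cut problem belongs to their class.

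A classical hypothesis is that $r$ is fixed. By itself this is not enough: Pardalos and Vavasis [17] proved that (1.1) is NP-hard for $r=1$. Vavasis [21] gave an approximation scheme for fixed $r$ whose cost is polynomial in $1/\epsilon$, but not in $\log(1/\epsilon)$; see [2,4] for later approximation results. Exact polynomial algorithms are known when the *rank* of $Q$ is fixed. Allemand et al. [1] treat convex objectives on a box, Onn and Rothblum [15] treat convex objectives on polytopes with a small edge description, and Hladík, Černý, and Rada [10] treat indefinite objectives on a box. Recent developments include [9,19]. These methods enumerate faces of a low-dimensional projection. When $Q$ has many negative eigenvalues, $f$ does not factor through such a projection.

We show that the two hypotheses together make the global problem tractable. If the data are rational and $f$ is edge-convex, then (1.1) can be solved exactly in time

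$$(N\Delta)^{O(r^6)},$$

where $N$ is the input size (Theorem 4.3). There is no restriction on the negative eigenvalues, and no edge description is supplied. For fixed $r$, this replaces the local test of [7] by global optimization. The exponent is large, and we make no claim of practical efficiency.

The proof has two independent parts. The first concerns arbitrary quadratics: approximating $f^*$ to $\ell$ binary digits takes, for fixed $r$, time polynomial in $N$, $\ell$, and the number of well-separated near-optimal points (Theorem 4.2). The second bounds this number when $f$ is edge-convex (Theorem 3.5). Edge directions enter only in the second part, which is why the algorithm need not know them.

In Sect. 2 we decompose feasible directions into edges, with a length bound independent of $n$ and $\Delta$. In Sect. 3 we use this to show that a few edge derivatives locate a near-optimal point, and we derive a first-order condition for global optimality. Section 4 contains the algorithms. One of them allows concave edges that span a space of fixed dimension, provided an edge description is given; it contains the polynomial solvability result of [10]. Section 5 gives applications. In Sect. 6 we show that edge descriptions are hard to compute, and we examine the need for each hypothesis.

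**Notation** We write $q(y)=y^{\mathsf T}Qy$ and $\langle y,z\rangle=y^{\mathsf T}Qz$. The gradient $\nabla f(x)$ is a row vector, $\|\cdot\|$ is the Euclidean norm, and $\mathbb B$ is its unit ball. The near-optimal sets are

$$X(\epsilon)=\{x\in\mathcal P: f(x)\ge f^*-\epsilon\}.$$

The *separation number* $M(\epsilon)$ is the largest size of a subset of $X(\epsilon)$ in which $q(x-x')\ge\epsilon$ for all distinct $x,x'$. We put $\Lambda=137(r+1)^2$, and we often use the identity

$$f(m+y)+f(m-y)=2f(m)+2q(y). \tag{1.2}$$

## 2 Short edge decompositions

For $m\in\mathcal P$, define

$$K(m)=\{y: m+y\in\mathcal P,\ m-y\in\mathcal P\}.$$

Up to translation, this is the Macbeath region at $m$. Its span is the linear space parallel to the smallest face containing $m$. By (1.2),

$$q(y)\le f^*-f(m)\quad\text{for all } y\in K(m). \tag{2.1}$$

Lemma 2.1 of [7] expresses feasible directions as combinations of edge directions. We need a quantitative statement of this kind. Its proof integrates the Hessian of a support function, as in the construction of Izmestiev [11].

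**Lemma 2.1** *Let $\mathcal D$ be an edge description of $\mathcal P$, let $m\in\mathcal P$, and let $B\in\mathbb R^{p\times n}$ satisfy $\|By\|_\infty\le1$ on $K(m)$. Every $a\in K(m)$ has an expansion $a=\sum_d\lambda_d d$ in linearly independent vectors $d\in\mathcal D\cap\operatorname{span}K(m)$ such that*

$$\sum_d|\lambda_d|\,\|Bd\|_1\le68p^2 .$$

*Proof* Replace $\mathcal P$ by its smallest face containing $m$, and $\mathcal D$ by $\mathcal D\cap\operatorname{span}K(m)$. This does not change $K(m)$, and now $\mathcal D$ spans the same space as $K(m)$. Minimizing the displayed sum is a linear program, which has a basic optimal solution. By duality, it suffices to prove that $w^{\mathsf T}a\le68p^2$ whenever

$$|w^{\mathsf T}d|\le\|Bd\|_1\quad\text{for all } d\in\mathcal D. \tag{2.2}$$

We may assume that $Z=w^{\mathsf T}a/(2p)$ is positive.

Let $h(y)=\max_{x\in\mathcal P}y^{\mathsf T}(x-m)\ge0$. For a row $b^{\mathsf T}$ of $B$, linear programming duality gives

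$$\min_v\,[h(v+b)+h(v-b)]=\max_{y\in K(m)}2b^{\mathsf T}y\le2 .$$

A minimizer $v$ satisfies $h(v+ub)\le2$ for $|u|\le1$. If $v_0$ is the sum of these minimizers over the rows, then $h(v_0+B^{\mathsf T}u)\le2p$ for $\|u\|_\infty\le1$. Define

$$\varphi(t,u)=h(v_0+tw+B^{\mathsf T}u)/(2p),\qquad (t,u)\in\mathbb R\times\mathbb R^p .$$

This function is nonnegative, convex, and piecewise affine. Since $h(y)\ge|y^{\mathsf T}a|$, we have

$$\varphi(0,u)\le1\quad\text{and}\quad\varphi(t,u)\ge Z|t|-1\qquad\text{when }\|u\|_\infty\le1. \tag{2.3}$$

The distributional Hessian of $\varphi$ is carried by the walls between its affine pieces. On a wall it is a positive multiple of $jj^{\mathsf T}$, where $j$ is the jump in the gradient. At a relative interior point of the wall, the subdifferential is a segment parallel to $j$. This segment is the image of a face of $\mathcal P$ under $x\mapsto(w^{\mathsf T}(x-m),B(x-m))/(2p)$. Some edge of that face has a nondegenerate image, so $j$ is parallel to $(w^{\mathsf T}d,Bd)$ for some $d\in\mathcal D$. By (2.2), $(w^{\mathsf T}d)^2\le p\|Bd\|^2$. Hence, as measures,

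$$\varphi_{tt}\le p\sum_{i=1}^p\varphi_{u_iu_i}. \tag{2.4}$$

Let $\Omega=\{(t,u):\|u\|_\infty<1/2,\ \varphi(t,u)<2\}$, and let

$$\omega(u)=\prod_{i=1}^p3(1-2|u_i|)_+^2 .$$

Then $\int\omega=1$ and $\int\|\nabla\omega\|^2/\omega=48p$. Put $Y=\int_\Omega\omega\varphi_t^2$. By (2.3), for fixed $u$ the section of $\Omega$ is an interval contained in $|t|<3/Z$. Across this interval, $\varphi$ falls from $2$ to at most $1$ and returns to $2$. The Cauchy–Schwarz inequality gives

$$Y\ge2Z/3. \tag{2.5}$$

At a point of $\Omega$ where $\varphi$ is differentiable, choose $u'$ at distance $1/2$ from $u$ in the direction of $\nabla_u\varphi$. By convexity,

$$1\ge\varphi(0,u')\ge-t\varphi_t+\tfrac12\|\nabla_u\varphi\| .$$

It follows that $\|\nabla_u\varphi\|^2\le8+72\varphi_t^2/Z^2$.

Now integrate (2.4) against $\omega\,(2-\varphi)_+$, which is Lipschitz with compact support. Integration by parts yields

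$$
\begin{aligned}
Y&\le p\int_\Omega\Big(\omega\|\nabla_u\varphi\|^2-(2-\varphi)\,\nabla\omega\cdot\nabla_u\varphi\Big)\\
&\le p\int_\Omega\Big(2\omega\|\nabla_u\varphi\|^2+\frac{\|\nabla\omega\|^2}{\omega}\Big)
\le\frac{384p^2}{Z}+\frac{144p}{Z^2}\,Y .
\end{aligned}
$$

If $Z^2\ge288p$, then $Y\le768p^2/Z$, and (2.5) gives $Z\le34p$. This bound also holds if $Z^2<288p$. Thus $w^{\mathsf T}a\le68p^2$. □

The matrix $B$ will come from the next lemma, an indefinite version of Auerbach's maximal determinant argument.

**Lemma 2.2** *Let $K=-K$ be a compact convex set on which $q\le\alpha$, where $\alpha>0$. There are a matrix $B\in\mathbb R^{r\times n}$ and a positive semidefinite quadratic form $g$ on $V=\operatorname{span}K$ such that $\|By\|_\infty\le1$ on $K$ and*

$$0\le q(y)+g(y)\le\alpha\|By\|_1^2\quad\text{for all } y\in V. \tag{2.6}$$

*Proof* Let $\rho\le r$ be the largest dimension of a subspace of $V$ on which $q$ is positive definite. If $\rho=0$, take $B=0$ and $g=-q$. Otherwise, among the tuples $v_1,\dots,v_\rho\in K$ whose Gram matrix $(\langle v_i,v_j\rangle)$ is positive semidefinite, choose one that maximizes its determinant. The maximum is positive.

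Let $\pi y=\sum_jb_j(y)v_j$ be the $q$-orthogonal projection of $V$ onto the span of the $v_j$. For $y\in K$, replace $v_j$ by $v_j+t(y-v_j)$. The logarithm of the determinant has derivative $2(b_j(y)-1)$ at $t=0$. Therefore $b_j\le1$ on $K$, and $|b_j|\le1$ by symmetry.

Extend the $b_j$ to $\mathbb R^n$ and use them as the rows of $B$, adding zero rows if necessary. By the maximality of $\rho$, the form $g(y)=-q(y-\pi y)$ is positive semidefinite. Finally, $q(y)+g(y)=q(\pi y)$, and (2.6) follows from the triangle inequality for $\sqrt q$ on the range of $\pi$. □

**Corollary 2.3** *If $f$ is edge-convex, $\alpha>0$, and $m\in X(\alpha)$, then for all $y\in K(m)$,*

$$|q(y)|\le\Lambda^2\alpha/4\quad\text{and}\quad|\nabla f(m)y|\le\Lambda^2\alpha/2 .$$

*Proof* By (2.1), Lemma 2.2 applies to $K(m)$. For an edge direction $d\in V$, we have $q(d)\ge0$, so $g(d)\le\alpha\|Bd\|_1^2$. Since $\sqrt g$ is a seminorm, Lemma 2.1 gives $g(y)\le\alpha(68r^2)^2\le\Lambda^2\alpha/4$. The first bound follows from $-g(y)\le q(y)\le\alpha$. The second follows from $f(m\pm y)\le f^*$, which implies $|\nabla f(m)y|\le\alpha-q(y)$. □

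## 3 Edge reductions of global optimality

In this section $\mathcal D$ is an edge description, and $f$ need not be edge-convex unless this is stated. Let

$$k=\dim\operatorname{span}\{Qd: d\in\mathcal D,\ q(d)<0\},$$

and define

$$\Gamma=3\Lambda^2,\qquad \eta=\frac1{4r\Lambda\Gamma},\qquad \tau=r(16\Lambda^2+2r+2k+4)=O(r^5+rk).$$

Let $R$ be the largest value of $\sum|\lambda_d|$ over all expansions of vectors of $\mathcal P-\mathcal P$ in linearly independent elements of $\mathcal D$.

We begin with a form of Maurey's sparsification lemma [18] that preserves linear equations. Its proof uses the floating variables of Beck and Fiala [3].

**Lemma 3.1** *Let $H$ be positive semidefinite with diagonal entries at most $1$, and let $\nu^0$ be a probability vector. Let $\mathcal S\subset\{\delta:\mathbf 1^{\mathsf T}\delta=0\}$ be a subspace defined by at most $J$ equations in all. For each integer $t\ge1$, there is a probability vector $\nu$ with at most $t+2J$ nonzero entries such that $\delta=\nu-\nu^0$ lies in $\mathcal S$ and $\delta^{\mathsf T}H\delta\le4/t$.*

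*Proof* Fix $\nu_i=\nu_i^0$ when $\nu_i^0>1/t$, and restrict the other entries to $[0,1/t]$. Subject to this and to $\delta\in\mathcal S$, minimize $\delta^{\mathsf T}(H-2I)\delta$. The minimum is at most zero, so

$$\delta^{\mathsf T}H\delta\le2\|\delta\|_\infty\|\delta\|_1\le4/t.$$

Let $F=\{i:0<\nu_i<1/t\}$. By the second-order necessary condition, $H-2I$ is positive semidefinite on the vectors of $\mathcal S$ supported in $F$. These form a subspace of dimension at least $|F|-J$. Hence $|F|\ge\operatorname{tr}H_{FF}\ge2(|F|-J)$, and $|F|\le2J$. At most $t$ other entries are nonzero. □

Given $x\in\mathcal P$, call a vector $z$ *admissible at $x$* if $x+z\in\mathcal P$, $q(z)>0$, and

$$q(y)\le2q(z)\quad\text{and}\quad|\nabla f(x)y|\le\Gamma q(z)\qquad\text{for all } y\in K(x+z/2). \tag{3.1}$$

An admissible vector can be replaced by a combination of a few edges.

**Lemma 3.2** *Let $z$ be admissible at $x$, let $\sigma=q(z)$, and let $e_1,\dots,e_l$ be any vectors, where $l\le r$. There is a vector $e=\sum_{d\in S}\mu_dd$, with $S\subset\mathcal D$ and $|S|\le\tau/r$, such that*

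$$q(e)\ge\sigma/2,\qquad\langle e_i,e\rangle=\langle e_i,z\rangle\quad(1\le i\le l), \tag{3.2}$$

$$\sum_{d\in S}|\mu_d|\,|\nabla f(x)d|\le\Lambda\Gamma\sigma,\qquad\sum_{d\in S}|\mu_d|\le\Lambda R. \tag{3.3}$$

*Proof* Apply Lemma 2.2 to $K=K(x+z/2)$ with $\alpha=2\sigma$, and append the row $\nabla f(x)/(\Gamma\sigma)$ to the matrix $B$. Then (2.6) still holds, and $\|By\|_\infty\le1$ on $K$. Since $z/2\in K$, Lemma 2.1 gives an expansion $z=\sum\lambda_dd$, with nonzero coefficients and all $d\in\operatorname{span}K$, for which

$$\sum|\lambda_d|\big(\|Bd\|_1+1/R\big)\le136(r+1)^2+1\le\Lambda .$$

Let $\nu^0$ be the probability vector proportional to the terms of this sum. Then $z=\sum\nu_d^0y_d$, where $y_d=t_dd$ and

$$|t_d|\big(\|Bd\|_1+1/R\big)\le\Lambda .$$

Every convex combination $e=\sum\nu_dy_d$ therefore satisfies (3.3).

For $\delta=\nu-\nu^0$, write $e-z=w_++w_-$, where $w_+$ collects the terms $\delta_dy_d$ with $q(d)\ge0$. Impose the equations

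$$\mathbf 1^{\mathsf T}\delta=0,\qquad\langle z,e-z\rangle=0,\qquad\langle e_i,e-z\rangle=0\ \ (i\le l),\qquad Qw_-=0 .$$

These amount to at most $r+k+2$ linear equations in $\delta$.

When $q(d)\ge0$, (2.6) gives $g(y_d)\le2\sigma\Lambda^2$. Thus $g(w_+)=2\sigma\Lambda^2\,\delta^{\mathsf T}H\delta$ for a matrix $H$ as in Lemma 3.1. Applying that lemma with $t=16\Lambda^2$, we obtain $\nu$ with at most $\tau/r$ nonzero entries and $g(w_+)\le\sigma/2$. Finally,

$$q(e)=\sigma+q(e-z)=\sigma+q(w_+)\ge\sigma-g(w_+)\ge\sigma/2. \qquad □$$

The next result says that a few edge derivatives detect all admissible displacements. A combinatorial precedent is the bound on the number of maximal independent sets in a graph with no large induced matching [5].

**Proposition 3.3** *Let $\epsilon>0$, and let $\mathcal Z$ be a compact set of vectors that are admissible at $x$ and satisfy $q(z)\ge\epsilon$. There is a set $T\subset\mathcal D$ with $|T|\le\tau$ such that no $z\in\mathcal Z$ satisfies*

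$$|\nabla f(x+z)d-\nabla f(x)d|\le\eta\big(|\nabla f(x)d|+\epsilon/R\big)\quad\text{for all } d\in T. \tag{3.4}$$

*Proof* Start with $T=\emptyset$. At step $j$, if some $z\in\mathcal Z$ satisfies (3.4), choose such a vector $z_j$ with $\sigma_j=q(z_j)$ as small as possible. Apply Lemma 3.2 to $z_j$ and $e_1,\dots,e_{j-1}$. Call the result $e_j$, and add its set $S$ to $T$. Since $T$ grows, $\epsilon\le\sigma_1\le\sigma_2\le\cdots$.

Suppose that $r+1$ steps are completed. The left side of (3.4) equals $2|\langle d,z\rangle|$. For $i<j$, the vector $z_j$ satisfies this inequality for every $d$ used in $e_i$. By (3.2) and (3.3),

$$|\langle e_i,e_j\rangle|=|\langle e_i,z_j\rangle|\le\frac\eta2(\Lambda\Gamma\sigma_i+\Lambda\epsilon)\le\frac{\sqrt{\sigma_i\sigma_j}}{4r}.$$

The Gram matrix of the $r+1$ vectors $e_j/\sqrt{\sigma_j}$ has diagonal entries at least $1/2$, and its other entries are at most $1/(4r)$ in magnitude. It is positive definite, which contradicts the definition of $r$. Hence there are at most $r$ steps, and $|T|\le\tau$. □

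Our first consequence is a condition for global optimality.

**Theorem 3.4** *Let $x^*$ be a global maximizer of (1.1). There is a set $T\subset\mathcal D$ with $|T|\le\tau$ such that every point $x$ of the polytope*

$$\mathcal P_T=\{x\in\mathcal P:|\nabla f(x)d-\nabla f(x^*)d|\le\eta|\nabla f(x^*)d|\ \text{ for all } d\in T\}$$

*satisfies*

$$\nabla f(x)(x^*-x)\ge\tfrac12\big(f^*-f(x)\big). \tag{3.5}$$

*In particular, every KKT point for maximizing $f$ over $\mathcal P_T$ is a global maximizer of (1.1).*

*Proof* Let $s(z)=-\nabla f(x^*)z$, which is nonnegative on $\mathcal P-x^*$. For $x=x^*+z$, we have

$$f^*-f(x)=s(z)-q(z),\qquad\nabla f(x)(x^*-x)=s(z)-2q(z).$$

Thus (3.5) is equivalent to $s(z)\ge3q(z)$.

Let $\mathcal Z_\epsilon$ be the compact set of $z\in\mathcal P-x^*$ with $s(z)\le3q(z)$ and $q(z)\ge\epsilon$. For such a $z$ and for $y\in K(x^*+z/2)$, (2.1) gives

$$q(y)\le s(z)/2-q(z)/4\le2q(z).$$

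Also $s(z/2\pm y)\ge0$, so $|s(y)|\le3q(z)/2$. Hence $z$ is admissible at $x^*$.

Proposition 3.3 gives a set $T$ for each $\epsilon>0$. Since $\mathcal D$ is finite, one set $T$ occurs for a sequence of values of $\epsilon$ tending to zero. If $x^*+z\in\mathcal P_T$, then $z$ belongs to no $\mathcal Z_\epsilon$. Therefore either $q(z)\le0$ or $s(z)>3q(z)$, and (3.5) holds in both cases. At a KKT point of $\mathcal P_T$ the left side of (3.5) is nonpositive, because $x^*\in\mathcal P_T$. □

The second consequence is the bound on the separation number.

**Theorem 3.5** *Suppose that $f$ is edge-convex and that $\mathcal D$ consists of $\Delta$ edge directions. Let $G$ be the maximum of $|\nabla f(x)d|$ over $x\in\mathcal P$ and $d\in\mathcal D$. For every $\epsilon>0$,*

$$M(\epsilon)\le(1+\Delta I)^\tau,\quad\text{where } I=2+2\log_{1+\eta}(1+GR/\epsilon)\ \text{ and }\ \tau=O(r^5).$$

*Proof* Here $k=0$. Let $\mathcal A\subset X(\epsilon)$ be a finite set with $q(x-x')\ge\epsilon$ for distinct points. Fix distinct $x,x'\in\mathcal A$, and put $z=x'-x$, $\sigma=q(z)$, and $m=x+z/2$.

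By (1.2), $f(m)\ge f^*-\epsilon-\sigma/4$, so $m\in X(2\sigma)$. For $y\in K(m)$, (2.1) and Corollary 2.3 give

$$q(y)\le2\sigma,\qquad|q(y)|\le\Lambda^2\sigma/2,\qquad|\nabla f(m)y|\le\Lambda^2\sigma .$$

The vectors $z/4\pm y/2$ lie in $K(m)$, and hence

$$|\langle z,y\rangle|=2\,|q(z/4+y/2)-q(z/4-y/2)|\le2\Lambda^2\sigma .$$

Since $\nabla f(x)y=\nabla f(m)y-\langle z,y\rangle$, the vector $z$ is admissible at $x$.

Let $T(x)$ be given by Proposition 3.3 for $\mathcal Z=(\mathcal A\setminus\{x\})-x$. Classify the numbers $t\in[-G,G]$ by whether $t\ge0$ and by the integer part of $\log_{1+\eta}(1+|t|R/\epsilon)$. There are at most $I$ classes, and two numbers in one class satisfy $|t-t'|\le\eta(|t|+\epsilon/R)$.

Label $x$ by the set $T(x)$ together with the classes of the numbers $\nabla f(x)d$ for $d\in T(x)$. If $x'\ne x$ had the same label, then $x'-x$ would satisfy (3.4). So the labels are distinct, and there are at most $(1+\Delta I)^\tau$ of them. □

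## 4 Complexity results

From now on the data are rational. The polytope is given by inequalities or by a strong separation oracle. The integer $N\ge2$ bounds $n$, the encoding length of $f$, and the encoding length of the inequalities. In the oracle case, it bounds the length of each inequality in some description of $\mathcal P$, and an oracle call counts as one step.

We use the following consequences of the ellipsoid method [6, Chaps. 4 and 6]. Each task takes polynomial time.

1. We can compute the affine hull of $\mathcal P$, and we can write a rational point of $\mathcal P$ as a convex combination of at most $n+1$ vertices.
2. We can maximize a concave quadratic over $\mathcal P$ to a prescribed accuracy.
3. Given a convex set $C$ in a known ball, a weak separation or optimization oracle for it, and a volume threshold, we can either conclude that its volume is below the threshold or find $a$ and a nonsingular $A$ with
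$$a+A\mathbb B\subset C\subset a+3n^2A\mathbb B. \tag{4.1}$$
(The optimization oracle is used only for a set that contains a known ball.)
4. We can find a point in a nonempty polytope given by a strong separation oracle, even if the polytope is not full dimensional.

After restricting to the affine hull, we assume that $\mathcal P$ is full dimensional. This does not increase $r$, $k$, or $\Delta$, and it changes $N$ polynomially.

The algorithm alternates between splitting regions and merging them. Merging needs care, because $\sqrt{|q|}$ does not satisfy the triangle inequality. We use two substitutes. By (1.2),

$$q(x-x')\ge-4\epsilon\quad\text{for all } x,x'\in X(\epsilon), \tag{4.2}$$

and for any four points,

$$2\langle x_1-x_2,x_3-x_4\rangle=q(x_1-x_4)+q(x_2-x_3)-q(x_1-x_3)-q(x_2-x_4). \tag{4.3}$$

The next lemma adapts Wagon's coloring argument for graphs with no large induced matching [22]. Put $t_j=4(4r)^{2j}$.

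**Lemma 4.1** *Let $\mathcal A\subset X(\epsilon)$ be a finite set of rational points, and suppose that $M(\epsilon)\le M$. In time polynomial in $M^r$ and the encoding length of the data, we can cover $\mathcal A$ by at most $M^{2r+1}$ subsets, on each of which $q(x-x')\le t_r\epsilon$. The number $M$ need not be known.*

*Proof* We process sets recursively, beginning with $\mathcal A$ at depth $0$. At depth $j$, call two points *far* if $q(x-x')>t_j\epsilon$, and *close* otherwise.

In the current set, find a pairwise far subset $\mathcal F$ that cannot be enlarged by adding one point, or by exchanging one point for two. Then $|\mathcal F|\le M$, and each point of the current set is close to some member of $\mathcal F$. For each $a\in\mathcal F$, output the set of points close to $a$ and to no other member. These points are pairwise close, since otherwise an exchange would enlarge $\mathcal F$. For each pair $\{a,b\}\subset\mathcal F$, process at depth $j+1$ the set of points close to both $a$ and $b$.

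Suppose that a far pair occurs at depth $r$. Along its branch we obtain differences $e_0,\dots,e_r$ of far pairs, with $q(e_j)>t_j\epsilon$. For $i<j$, both endpoints of $e_j$ are close, at depth $i$, to both endpoints of $e_i$. By (4.2) and (4.3),

$$|\langle e_i,e_j\rangle|\le(t_i+4)\epsilon\le2t_i\epsilon\le\frac{\sqrt{q(e_i)q(e_j)}}{2r}.$$

The Gram matrix of these $r+1$ vectors is then positive definite, which is impossible. So the recursion stops by depth $r$. Each call outputs at most $M$ sets and makes at most $\binom M2$ further calls, which gives the stated bounds. □

**Theorem 4.2** *Let $f$ be a quadratic with at most $r$ positive eigenvalues, not necessarily edge-convex. Let $\epsilon_*=2^{-\ell}$ with $\ell\ge1$ an integer, and suppose that $M(\epsilon)\le M$ for all $\epsilon\ge\epsilon_*$. In time $(\ell M^rN^{r^2})^{O(1)}$, and without knowing $M$, we can compute a point $\hat x\in X(\epsilon_*)$, a number $\gamma$, and a list $\Psi$ of concave quadratics $\psi\le f$ such that*

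$$X(\epsilon_*/2)\subset\bigcup_{\psi\in\Psi}\{x\in\mathcal P:\psi(x)\ge\gamma\}\subset X(\epsilon_*). \tag{4.4}$$

*Proof* Put $\kappa=10^4n^8t_r=N^{O(r)}$. At level $\epsilon$, a power of two, we maintain a list of at most $M^{2r+1}$ nondegenerate ellipsoids $a+A\mathbb B$ that cover $X(\epsilon)$ and satisfy

$$|q(y)|\le\kappa\epsilon\quad\text{for all } y\in A\mathbb B. \tag{4.5}$$

For a suitable $\epsilon=2^{\mathrm{poly}(N)}$, one ball containing $\mathcal P$ will do. The following steps pass from $\epsilon$ to $\epsilon/2$. Let $\delta=\epsilon/12$.

*Step 1: splitting.* This is the grid construction of Vavasis [21], performed in the coordinates $v=A^{-1}(x-a)$ of each ellipsoid. The matrix $A^{\mathsf T}QA$ has norm at most $\kappa\epsilon$ and at most $r$ positive eigenvalues. An approximate spectral decomposition gives a rational $r\times n$ matrix $B$ with

$$A^{\mathsf T}QA\preceq B^{\mathsf T}B+\delta I,\qquad\|B\|^2\le2\kappa\epsilon .$$

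Choose a rational grid in $\mathbb R^r$ that comes within $\sqrt\delta$ of every point of $B\mathbb B$. It needs only $(O(r\kappa\epsilon/\delta))^{r/2}$ points. For each grid point $u$, put in $\Psi$ the concave quadratic

$$\psi(x)=f(x)-\|Bv-u\|^2-\delta\|v\|^2 .$$

Then $|\Psi|\le M^{2r+1}N^{O(r^2)}$, each $\psi$ is at most $f$, and

$$\max_{\psi\in\Psi}\psi(x)\ge f(x)-2\delta\quad\text{for all } x\in X(\epsilon). \tag{4.6}$$

*Step 2: bounding.* Maximize each $\psi$ over $\mathcal P$ to within $\delta$. Let $\hat f$ be the best value found, attained at $\hat x\in\mathcal P$. By (4.6), $f^*-3\delta\le\hat f\le f(\hat x)$. Define

$$\gamma=\hat f-\epsilon/2-3\delta,\qquad C_\psi=\{x\in\mathcal P:\psi(x)\ge\gamma\}.$$

Each $C_\psi$ is a convex subset of $X(\epsilon)$, and each $x\in X(\epsilon/2)$ satisfies $\psi(x)\ge\gamma+\delta$ for some $\psi$. If $\epsilon=\epsilon_*$, this proves (4.4), and we stop.

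Suppose that $\epsilon>\epsilon_*$. If $\psi(x)\ge\gamma+\delta$, then by concavity $C_\psi$ contains $x+\theta(\mathcal P-x)$. Here $\theta=\min\{1,\delta/H\}$, and $H$ is an upper bound on the variation of $\psi$ over $\mathcal P$. This gives a volume threshold of polynomial encoding length. Apply (4.1) to each $C_\psi$, and discard the sets that fall below the threshold. The remaining sets still cover $X(\epsilon/2)$, and each has an inner ellipsoid $a_\psi+A_\psi\mathbb B$.

*Step 3: merging.* Apply Lemma 4.1 to the centers $a_\psi$, and consider one of the resulting groups. Let $a,a'$ be centers in this group, and let $a+y$ and $a'+y'$ belong to the corresponding inner ellipsoids. By (2.1), the four numbers $q\big((a\pm y)-(a'\pm y')\big)$ have average

$$q(a-a')+q(y)+q(y')\le(t_r+2)\epsilon .$$

Each is at least $-4\epsilon$ by (4.2), so each is at most $(4t_r+20)\epsilon$.

Let $W$ be the convex hull of the inner ellipsoids of the group. By (4.3) and bilinearity, $|q|\le6t_r\epsilon$ on $W-W$. Every set $C_\psi$ of the group lies in $a+4n^2(W-W)$, where $a$ is any fixed center of the group. Apply (4.1) to the symmetric body $W-W$; by symmetry, both ellipsoids may be centered at the origin. We obtain an ellipsoid $a+\bar A\mathbb B$ that contains all the sets $C_\psi$ of the group, with

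$$|q|\le864\,n^8t_r\epsilon\quad\text{on }\bar A\mathbb B .$$

Finally, we round the data so that their length does not grow from level to level. Let $\zeta=\epsilon2^{-\mathrm{poly}(N)}$. Round $a$ and the square root of $2\bar A\bar A^{\mathsf T}+\zeta^2I$ to within $\zeta2^{-\mathrm{poly}(N)}$. This gives a nondegenerate ellipsoid that contains $a+\bar A\mathbb B$ and whose matrix $A$ satisfies $A\mathbb B\subset2\bar A\mathbb B+2\zeta\mathbb B$. Its encoding length is polynomial in $N$ and $\ell$. The ball of radius $2\zeta$ changes $q$ by at most $\epsilon$, so (4.5) holds with $\epsilon/2$ in place of $\epsilon$. These ellipsoids, one for each group, form the new list.

There are $\ell+\mathrm{poly}(N)$ levels, and each takes time polynomial in $\ell$, $M^r$, and $N^{r^2}$. □

We can now prove the main result.

**Theorem 4.3** *Let $f$ be an edge-convex rational quadratic with at most $r$ positive eigenvalues, and let the rational polytope $\mathcal P$ have $\Delta$ edge directions. A vertex that solves (1.1) can be computed in time $(N\Delta)^{O(r^6)}$. For each $\ell\ge1$, a cover (4.4) can be computed in time $(N\Delta\ell)^{O(r^6)}$. Neither $\Delta$ nor an edge description is required as input.*

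*Proof* In Theorem 3.5, take the elements of $\mathcal D$ to be differences of adjacent vertices. By Cramer's rule, $GR\le2^{\mathrm{poly}(N)}$. Hence $M(\epsilon)\le(N\Delta\ell)^{O(r^5)}$ for all $\epsilon\ge2^{-\ell}$. Theorem 4.2 gives the cover and a point $\hat x\in X(\epsilon_*)$.

Write $\hat x$ as a convex combination of at most $n+1$ vertices. Let $v$ be one with weight $\theta\ge1/(n+1)$. Then $y=\theta(v-\hat x)$ belongs to $K(\hat x)$, and Corollary 2.3 gives

$$f(v)=f(\hat x)+\nabla f(\hat x)y/\theta+q(y)/\theta^2\ge f^*-(n+1)^2\Lambda^2\epsilon_* .$$

The maximum is attained at a vertex, and distinct values of $f$ at vertices differ by at least $2^{-\mathrm{poly}(N)}$. Thus $v$ is optimal for a suitable $\ell=\mathrm{poly}(N)$. □

The algorithm describes the whole near-optimal set. This permits sampling at a cost that is only polylogarithmic in the inverse temperature.

**Corollary 4.4** *Under the assumptions of Theorem 4.3, let $\beta\ge1$ be an integer and let $0<\theta<1/2$. A distribution within total variation distance $\theta$ of the density proportional to $e^{\beta f}$ on $\mathcal P$ can be sampled with $(N\Delta\log(2\beta)/\theta)^{O(r^6)}$ oracle calls and arithmetic operations.*

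*Proof* The set $X(1/\beta)$ contains a copy of $\mathcal P$ scaled by $1/(\beta H)$, where $H=2^{\mathrm{poly}(N)}$. The target probability outside $X(\epsilon)$ is therefore at most $e^{1-\beta\epsilon}(\beta H)^n$. Choose a power of two $\epsilon$ that makes this less than $\theta/2$, with $\beta\epsilon$ polynomial in $N$, $\log\beta$, and $\log(1/\theta)$. Run the algorithm to level $\epsilon$, and perform Step 1 with $\delta=1/\beta$.

Draw $x$ from the density proportional to $p(x)=\sum_{\psi\in\Psi}e^{\beta\psi(x)}$ on $\mathcal P$, and accept it with probability $\min\{1,e^{\beta f(x)-2}/p(x)\}$. Since $\psi\le f$, this probability is at least $e^{-2}/|\Psi|$. The accepted density is proportional to $\min\{p,e^{\beta f-2}\}$. By (4.6), this minimum equals $e^{\beta f-2}$ on $X(\epsilon)$, so the error is at most $\theta/2$.

The terms of $p$ are logconcave. They can be integrated and sampled in time polynomial in their encoding length and the inverse error [13]. We use $O(|\Psi|\log(1/\theta))$ trials, each with error a small multiple of $\theta$ divided by the number of trials. □

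When an edge description is available, some concave edges can be allowed. We combine Theorem 3.4 with gradient cuts, which have been used in a similar way for star-convex functions [12].

**Theorem 4.5** *Let $f$ be a rational quadratic with at most $r$ positive eigenvalues. Let an edge description $\mathcal D$ be part of the input and be counted in $N$, and let $k$ be as in Sect. 3. Then (1.1) can be solved exactly in time $N^{O(r^5+rk)}$.*

*Proof* Choose a maximizer $x^*$ whose smallest face has least dimension. Then $q$ is negative definite on the space parallel to this face, since otherwise we could move to its boundary without changing $f$. Hence $x^*$ is the unique stationary point in the affine hull of the face, and it has polynomial encoding length.

Each number $\nabla f(x^*)d$ is therefore zero or has magnitude between $2^{-L}$ and $2^L$, where $L=\mathrm{poly}(N)$. Cover these values by $\{0\}$ and $O(L/\eta)$ rational intervals, so that two numbers in one interval differ by at most $\eta$ times the magnitude of either. Enumerate all sets $T\subset\mathcal D$ with $|T|\le\tau$ and all assignments of intervals $I_d$ to their elements. There are $N^{O(\tau)}$ choices. For one of them, the polytope

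$$\mathcal R=\{x\in\mathcal P:\nabla f(x)d\in I_d\ \text{ for all } d\in T\}$$

contains $x^*$ and is contained in the set $\mathcal P_T$ of Theorem 3.4.

For each choice, run the algorithm of task 4 to find a point in the polytope $\{x^*\}$. Answer a query $x\notin\mathcal R$ with an inequality separating $x$ from $\mathcal R$. Answer a query $x\in\mathcal R$ with the gradient $\nabla f(x)$, and end the run if this gradient is zero. Also end the run when its polynomial time bound is exceeded.

For the correct choice, (3.5) shows that each answer strictly separates the query from $x^*$, unless the query is already optimal. Thus the run either queries a maximizer or outputs $x^*$. We return the best feasible point seen in all the runs. □

Since $k$ is at most the rank of $Q$, Theorem 4.5 covers every quadratic of fixed rank.

## 5 Separator and matroid problems

Consider first the polytopes of [7, Sect. 4], defined by a box and $m$ additional inequalities. An edge direction is determined by $i\le m$ of these inequalities and $i+1$ free coordinates. Hence

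$$\Delta\le\sum_i\binom mi\binom n{i+1}=\binom{n+m}{m+1},$$

and Theorem 4.3 gives a global counterpart of [7, Corollary 4.1].

**Corollary 5.1** *For fixed $m$ and $r$, an edge-convex rational quadratic with at most $r$ positive eigenvalues can be globally maximized in polynomial time over a box with $m$ additional linear constraints.*

For example, let $A$ be the symmetric weight matrix of a graph, with zero diagonal. Let $W$ be a nonnegative diagonal matrix with $W_{ii}+W_{jj}\ge2A_{ij}$ for $i\ne j$. For integers $l\le u$, the formulation of the edge separator problem in [8] is

$$\max\ -(\mathbf 1-x)^{\mathsf T}(A+W)x\quad\text{subject to }\ \mathbf 0\le x\le\mathbf 1,\quad l\le\mathbf 1^{\mathsf T}x\le u .$$

The vertices are binary, and the objective at a vertex is the negative of the cut weight. The edges are parallel to coordinate vectors or to differences of two of them, so the objective is edge-convex. Thus a minimum weight separator can be found in polynomial time whenever we are given such a $W$ for which $A+W$ has a bounded number of positive eigenvalues.

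The base polytope of a matroid may have exponentially many facets. However, it has a polynomial separation algorithm [6], and its edges are parallel to differences of two coordinate vectors.

**Corollary 5.2** *Fix $r$. If $Q$ has at most $r$ positive eigenvalues and $Q_{ii}+Q_{jj}\ge2Q_{ij}$ for all $i,j$, then the rational quadratic $f$ can be maximized in polynomial time over the bases of a matroid given by an independence oracle.*

This class contains matrices of nearly full rank. For distinct points $b_1,\dots,b_n\in\mathbb Q^r$, take

$$Q_{ij}=b_i^{\mathsf T}b_j-\frac1{1+\|b_i-b_j\|^2/2}.$$

The subtracted kernel is positive definite, so $Q$ has at most $r$ positive and at least $n-r$ negative eigenvalues. With $t=\|b_i-b_j\|^2$, we have $Q_{ii}+Q_{jj}-2Q_{ij}=t-t/(1+t/2)\ge0$.

## 6 Hardness results

One might try to avoid Theorem 4.2 by computing an edge description and then applying Theorem 4.5. The next result rules this out in general, even though an edge description may contain superfluous vectors. It uses the relation between edges of flow polytopes and cycles [16].

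**Proposition 6.1** *Unless P = NP, no algorithm computes an edge description of every polytope given by rational inequalities in time polynomial in $N$ and $\Delta$.*

*Proof* Consider a subset sum instance $a^{\mathsf T}x=b$, $x\in\{0,1\}^m$, with positive integer data and $b<\mathbf 1^{\mathsf T}a$. Let $\ell$ be its encoding length. Introduce variables $x^1,\dots,x^\ell\in[0,1]^m$ and $t^0,\dots,t^\ell\in[0,1]^2$, subject to

$$a^{\mathsf T}x^i+\tfrac15\big(\mathbf 1^{\mathsf T}t^i-\mathbf 1^{\mathsf T}t^{i-1}\big)=b,\qquad1\le i\le\ell .$$

After scaling the variables, these are flow conservation equations on a graph with nodes $1,\dots,\ell$ and a root. Each component of $x^i$ joins node $i$ to the root. Each component of $t^i$ joins nodes $i$ and $i+1$, where nodes $0$ and $\ell+1$ are the root. At a relative interior point of an edge of the polytope, the arcs with fractional values contain exactly one cycle, and this cycle determines the edge direction.

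If the instance has no solution, then every $x^i$ has a fractional component at every feasible point. The fractional arcs then contain a spanning star, so their unique cycle has at most three arcs. Hence $\Delta\le n^3$, where $n$ is the number of variables.

If the instance has a solution, set every $x^i$ equal to it, and set one component of each $t^i$ to zero. This defines an edge, along which the remaining components are equal. The choices give $2^{\ell+1}$ nonparallel edges.

Run the supposed algorithm for the polynomial time that suffices when $\Delta\le n^3$. For large $\ell$, it finishes if and only if the instance has no solution. □

None of the three restrictions behind polynomial solvability can simply be omitted, unless P = NP. If $r$ is unbounded, then (1.1) contains the maximum cut problem. If $\Delta$ is unrestricted, then it is NP-hard for a convex objective with $r=1$ [17]. Without edge convexity, it is NP-hard over a simplex with one direction of positive curvature [23].

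The exponent must also grow with $r$. Given a graph with $p$ vertex classes, assign distinct rational unit vectors $w_u\in\mathbb R^2$ to its vertices. For each pair of classes, take the simplex whose coordinates $x_{uv}$ are indexed by the graph edges between them. On the product of these simplices, let

$$f(x)=\sum_{i=1}^p\Big\|\sum_{u\text{ in class }i}\ \sum_vx_{uv}w_u\Big\|^2 .$$

This function is convex, we may take $r=2p$, and $\Delta$ is polynomially bounded. Its maximum is $p(p-1)^2$ exactly when some clique meets every class. By the lower bound for cliques [24], an algorithm with running time $(N\Delta)^{o(r)}$ would contradict the exponential time hypothesis.

## 7 Conclusions

For rational edge-convex quadratics with a fixed number of positive eigenvalues, global maximization over a polytope takes time polynomial in the input size and the number of edge directions. The directions need not be known. Their role is to bound the number of separated near-optimal points, and this number controls the algorithm of Theorem 4.2 for arbitrary quadratics. The same analysis shows that approximate values of a few edge derivatives make the first-order conditions sufficient for global optimality.

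We have not determined the correct exponent, which under the exponential time hypothesis lies between linear in $r$ and $O(r^6)$. We also do not know whether a strongly polynomial algorithm exists for fixed $r$, or whether the results extend to edge-convex polynomials of higher degree.
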